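# SGD Finds Connected Solutions on Every Separated Dataset at Width $\tilde O(\sqrt N)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep network with about $\sqrt N$ neurons per layer can memorize $N$ samples. We show that, at this width, stochastic gradient descent (SGD) also finds solutions, and that the solutions it finds are connected. The inputs are any $N$ points with inverse-polynomial separation, and the labels are arbitrary. The network has layer normalization, a smooth increasing activation, depth $O(\log N)$, width $\sqrt N\,\mathrm{polylog}\,N$ and independent Gaussian weights. Its last hidden layer is trained faster than the others. For losses of exponential type we prove that *(i)* SGD fits all the samples in polynomial time, and *(ii)* the outcomes of two independent runs are joined by a path with no loss barrier. For regression, this width is optimal up to logarithms. For the square loss, the same conclusions hold at width $N^{2/3}\,\mathrm{polylog}\,N$. The main step is a lower bound on the Jacobian, for deterministic features, over a ball whose radius is within logarithmic factors of the norm of the weights.

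## 1 Introduction

Independent runs of SGD tend to end at points that can be joined by a path of low loss [8, 10]. If one layer has more than $N$ neurons, this can be explained by the connectivity of all sublevel sets [15]. Practical networks are much narrower.

Nguyen, Bréchet and Mondelli [16] showed that two hidden layers of width $\Omega(\sqrt N)$ suffice to connect two solutions, provided that their features are generic and that the last hidden layer can be pruned at a small cost. They suggested that SGD stays in a well-behaved part of the landscape, and asked whether it provably reaches a global optimum at such widths. Their result assumes no data distribution, but its hypotheses on the trained network are not proved to hold. Conversely, the convergence guarantees we know of with $\tilde O(N)$ parameters assume random or randomly perturbed inputs [4, 7, 11], and do not address connectivity.

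**Main contributions.** Theorem 4.1 proves both convergence and connectivity at width $\tilde O(\sqrt N)$, for worst-case data and with no hypothesis on the trained network. It rests on two results.

- Theorem 4.3 treats one trainable layer whose inputs satisfy two deterministic conditions on their Gram matrix. With $\tilde O(N)$ weights, its Jacobian is quantitatively surjective everywhere in a ball of relative radius $1/\mathrm{polylog}\,N$ around the initialization.
- Proposition 4.4 shows that $O(\log N)$ random layers of width $\tilde O(\sqrt N)$ turn any separated dataset into features that satisfy these conditions.

**Proof techniques.** The usual convergence argument keeps the Jacobian close to its initial value in operator norm. At the standard scale of initialization, this has required far more than $N$ weights [18]. We instead fix a residual vector and show that, except with probability exponentially small in its number of inputs, a random neuron is far from every position where its gradient is small. These probabilities multiply over the neurons, and the product pays for a union bound over all residuals.

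The estimate for one neuron has two parts. First, the Hessian of the neuron has many large singular values on a large neighborhood of a typical point. Second, Bézout's theorem shows that the near-zeros of a low-degree polynomial map with such a derivative have a neighborhood of small Gaussian measure. Connectivity then follows by pushing a great circle between the two initializations down the gradient flow.

## 2 Further Related Work

Sublevel sets of wide networks are studied in [9, 15, 24]. Kuditipudi et al. [13] connect dropout-stable solutions. Shevchenko and Mondelli [20] prove dropout stability for SGD in the mean-field regime, with a barrier that vanishes as the width grows. Memorization at width $O(\sqrt N)$ by explicit constructions is shown in [27].

For worst-case separated data, gradient methods are known to converge when the width is a large polynomial in $N$ [2]. One layer of width $N$ suffices in [17]. For two-layer networks with $m$ neurons and random inputs in $\mathbb R^d$, Oymak and Soltanolkotabi [18] need $md$ of order $N^2$, and they raise the problem of reaching order $N$.

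Three works with nearly $N$ parameters are closest to ours.

- Daniely [7] memorizes randomly labeled Gaussian inputs with one gradient step.
- Ge, Wang and Zhao [11] train a quadratic layer of width $O(\sqrt N)$ by perturbed gradient descent, on random polynomial features of randomly perturbed inputs. We share with them the idea of a trained layer on top of random ones.
- Bombari, Amani and Mondelli [4] treat deep networks of width $\tilde O(\sqrt N)$ with the square loss. Their inputs are i.i.d. and concentrated, of dimension at least about $\sqrt N$. Their initialization duplicates the last hidden layer, so that the output vanishes, and inflates the output weights by a polynomial factor.

We use several known ideas. That depth decorrelates inputs is shown in [1, 6]; here it is needed for sparse submatrices and for the entrywise square of the Gram matrix. Restricted isometries and the decomposition of a vector into sorted blocks come from compressed sensing [5]. Bounding the volume of a tube by counting critical points on slices goes back to Vitushkin, see [26, 3]. The bound on the length of a trajectory is Łojasiewicz's argument [14], adapted to SGD in [12].

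## 3 Preliminaries

Fix $K\ge2$ and an activation $\sigma$. We make two assumptions.

**(A1)** The inputs $x_1,\dots,x_N$ are unit vectors in $\mathbb R^{n_0}$, with $n_0\le N^K$ and $|\langle x_i,x_j\rangle|\le1-N^{-K}$ for $i\ne j$.

**(A2)** The function $\sigma$ is not affine, $\inf_{\mathbb R}\sigma'>0$, and $\sigma'$ extends to a bounded holomorphic function on a strip around $\mathbb R$.

Points of the unit ball at inverse-polynomial distances satisfy (A1), for some $K$, after appending a coordinate $1$ and normalizing. Examples for (A2) are $t+\tanh t$ and the smooth leaky ReLU $t/10+\log(1+e^t)$.

All hidden layers have width $m$. Let $\mathrm{LN}(u)=(u-\bar u\mathbf 1)/\|u-\bar u\mathbf 1\|$, where $\bar u$ is the mean of the entries of $u$, and let $\mathrm{LN}(u)=0$ for constant $u$. The network is
$$f_0=x,\qquad f_l=\mathrm{LN}\big(\sigma(W_l^Tf_{l-1})\big)\ \ (1\le l\le L-2),\qquad f_L=\tfrac1{\sqrt m}W_L^T\sigma(W_{L-1}^Tf_{L-2}),$$
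with $W_L\in\mathbb R^m$. All weights are initialized i.i.d. $\mathcal N(0,1)$, so the pre-activations and the output are of order one.

The training loss is $\Phi=\sum_i\Phi_i$, where $\Phi_i(\theta)=\Psi(f_L(\theta,x_i),y_i)$. We consider three choices of $\Psi(f,y)$:

- the exponential loss $e^{-yf}$, with $y\in\{\pm1\}$;
- the cosh loss $\cosh(f-y)-1$, with $y\in[-1,1]$;
- the square loss $(f-y)^2/2$, with $y\in[-1,1]$.

Write $\theta=(W,U)$, where $W=W_{L-1}$ and $U$ collects the other weights. A step of SGD draws $i$ uniformly from $[N]$ and sets
$$W\leftarrow W-\eta\nabla_W\Phi_i,\qquad U\leftarrow U-\omega\eta\nabla_U\Phi_i .$$
The exponential loss does not attain its infimum, so for this loss we stop as soon as $\Phi\le N^{-K}$.

**Notation.** Put $\lambda=\log N$. Constants $c,C>0$ depend only on $\sigma$ and $K$, and $N$ is large. We write $A\lesssim B$ for $A\le\lambda^CB$. In particular, $\delta\gtrsim1$ means $\delta\ge\lambda^{-C}$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$.

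The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_*$ is the nuclear norm, and $s_1\ge s_2\ge\cdots$ are singular values. The entrywise product is $\circ$, and $\gamma$ is the standard Gaussian measure on $\mathbb R^d$.

**Standard tools.**

**(T1)** The points at distance more than $t$ from a closed set $G$ have Gaussian measure at most $e^{-t^2/4}/\gamma(G)$. A centered $1$-Lipschitz function of a standard Gaussian vector has sub-Gaussian norm at most $C$.

**(T2)** If $Z(w)$ is a symmetric $d\times d$ matrix of centered polynomials in $w\sim\gamma$, then $\mathbb E\|Z\|\le C\sqrt{\log 2d}\;\mathbb E\|\sum_a(\partial_aZ)^2\|^{1/2}$. This combines the Maurey–Pisier inequality [19] with the bound for Gaussian matrix series [22].

**(T3)** Let $X_j$ be adapted positive semidefinite $N\times N$ matrices of norm at most $\lambda^{-4}$, and let $u\ge1/2$. The probability that $\|\sum\mathbb E_{j-1}X_j\|\le u$ and $\|\sum X_j\|>(1+1/\lambda)u$ is at most $Ne^{-c\lambda^2}$. This is a case of the matrix Freedman inequality [23].

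**(T4)** Take $m$ i.i.d. centered vectors in $\mathbb R^k$ of sub-Gaussian norm $\psi$, and let $k\le u\le m$. With probability $1-Ce^{-u}$, their sample covariance, centered or not, is within $C\psi^2\sqrt{u/m}$ of the true one [25].

**(T5)** By Bézout's theorem, $r$ polynomial equations of degree at most $D$ in $r$ unknowns have at most $D^r$ nondegenerate solutions.

## 4 Main Result: Statement and Discussion

**Theorem 4.1.** *There are constants $C_0,C$ such that the following holds for large $N$ under (A1) and (A2). Let*
$$L=\lceil C_0\log N\rceil,\qquad \sqrt N\log^CN\le m\le N,\qquad 0<\eta\le N^{-C},\qquad 0\le\omega\le N^{-C}.$$
*Fix any labels, take the exponential or the cosh loss, and run SGD twice, independently. With probability at least $1-C/\log N$:*

*(i) Along each run, $\Phi(\theta_t)\le N^4\exp(-\eta t/N^{K+4})$. For the cosh loss, $\theta_t$ converges to a point of zero loss. For the exponential loss, the run stops, and all samples are then classified correctly.*

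*(ii) Let $\theta$ be any iterate or the limit of the first run, and $\theta'$ any iterate or the limit of the second. There is a continuous path from $\theta$ to $\theta'$ along which*
$$\Phi\le\max\big(\Phi(\theta),\Phi(\theta')\big).$$

*If $m\ge N^{2/3}\log^CN$, the statements for the cosh loss also hold for the square loss.*

The proof is in Section 5. Unlike the bound in [16, Corollary 4.3], the bound in (ii) has no additive error. For regression, the path between the two limits consists of exact interpolators. For classification, no sample is misclassified along the path between the two final iterates.

**The width is optimal.** The network has at most $n_0m+Lm^2$ weights. If this is less than $N$, the label vectors that it can fit form a null set. For regression with $n_0\le\sqrt N$, width $c\sqrt{N/\log N}$ is therefore needed even for a solution to exist.

**SGD selects one valley.** The picture proposed in [16] is that SGD concentrates on one connected set of minima, whatever the rest of the landscape looks like. This follows from Theorem 4.1. Both corollaries of this section are proved in Appendix A.2.

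**Corollary 4.2.** *In the regression settings of Theorem 4.1, there is a deterministic path-connected set of global minima that contains the limit of SGD with probability at least $1-C/\log N$.*

**A Jacobian bound for deterministic features.** Let $\sqrt N\le d\le N$, and put $\kappa=\lambda^K$ and $k=\lceil d/\kappa\rceil$. We call unit vectors $h_1,\dots,h_N\in\mathbb R^d$ *spread* if their Gram matrix $\Gamma$ and its principal submatrices $\Gamma_S$ satisfy
$$\|\Gamma_S-I\|\le\tfrac14\quad\text{whenever }|S|\le k,\tag{S1}$$
$$\Gamma\circ\Gamma\preceq\kappa\,(I+\mathbf 1\mathbf 1^T/d).\tag{S2}$$
For $W\in\mathbb R^{d\times m}$ and output weights $a\in\mathbb R^m$, the transposed Jacobian in $W$ sends $v\in\mathbb R^N$ to
$$M(W,v)=\sum_iv_ih_ig_i^T,\qquad g_i=a\circ\sigma'(W^Th_i)/\sqrt m .$$

**Theorem 4.3.** *Assume (A2). Let the $h_i$ be spread, and let $md\ge N\lambda^C$. Let $\|a\|\le2\sqrt m$, with $|a_j|\ge1/2$ for at least half of the indices. Let $W^0$ have i.i.d. $\mathcal N(0,1)$ entries. There is $R\gtrsim\sqrt{md}$ such that, with probability at least $1-e^{-N}$,*
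$$\|M(W,v)\|_F\gtrsim\frac{\|v\|_1}{\sqrt N}+\sqrt{\frac dN}\,\|v\|\qquad\text{for all }v\text{ and all }\|W-W^0\|_F\le R.\tag{1}$$

The $\ell_1$ term has the right order for losses of exponential type. The $\ell_2$ term loses a factor $\sqrt{d/N}$, which is why the square loss needs a larger width.

**Depth removes the assumption on the features.** The next result is proved in Appendix A.1.

**Proposition 4.4.** *Assume (A1) and (A2), and let $\sqrt N\lambda^5\le m\le N$. If $L=\lceil C_0\lambda\rceil$ with $C_0$ large enough, then w.o.p. the initial features $f_{L-2}(x_i)\in\mathbb R^m$ are spread, and all denominators of $\mathrm{LN}$ on the data are at least $c\sqrt m$.*

If the inputs are already spread, the lower layers are not needed.

**Corollary 4.5.** *Let $L=2$ and $m\le N$, and let the inputs be spread vectors in $\mathbb R^d$. The conclusions of Theorem 4.1 hold if $md\ge N\log^CN$, or if $md^2\ge N^2\log^CN$ in the case of the square loss.*

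## 5 Proof of Theorem 4.1

We begin with a claim on polynomial maps. We apply it to a single neuron, deduce Theorem 4.3, and then analyze SGD.

### 5.1 Near-zeros of polynomial maps

**Claim 5.1.** *Let $P:\mathbb R^d\to\mathbb R^d$ be a polynomial map of degree at most $D$, where $D\ge1$, and let $\varepsilon>0$.*

*(i) For $r\in[d]$ and $s>0$,*
$$\gamma\{z:\|P(z)\|\le\varepsilon,\ s_r(P'(z))\ge s\}\le\Big(\frac{CD\varepsilon(d/r)^3}{s\sqrt r}\Big)^r .$$

*(ii) Let $0<\nu\le\delta\le1$. Suppose that $\|P(z)-P(z')\|\le\varepsilon$ whenever $\|z\|,\|z'\|\le4\sqrt d$ and $\|z-z'\|_\infty\le\nu$. Let $G$ be a compact set of points $w$ such that $\|w\|\le2\sqrt d$ and $\|P\|\le\varepsilon$ somewhere in $w+[-\delta,\delta]^d$. Put*
$$A=\{z\in G+[-2\delta,2\delta]^d:\|P(z)\|\le3\varepsilon\}.$$
*Then, for every $q\ge0$,*
$$\gamma(G)\le e^{C\delta Dd}\big(e^{-q}+\nu^{-q}\gamma(A)\big).$$

**Proof of Claim 5.1:** (i) The squares of the $r\times r$ minors of $P'(z)$ sum to at least $s^{2r}$. Hence some minor, with rows $J$ and columns $I$, has modulus at least $s^r/\binom dr$. Fix $I$, $J$ and the coordinates $z_{I^c}$. By the area formula for $z_I\mapsto P_J(z)$ and (T5), the corresponding $z_I$ have Lebesgue measure at most
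$$\tbinom dr s^{-r}D^r(C\varepsilon/\sqrt r)^r.$$
Integrate over $z_{I^c}$, sum over $I$ and $J$, and use $\binom dr\le(ed/r)^r$.

(ii) Let $p(z)=\|P(z)\|^2+\langle\ell,z\rangle$. By the theorems of Sard and Fubini, we can choose $\ell$ with $2\delta\|\ell\|_1\le\varepsilon^2$ so that, for every $I\subseteq[d]$ and almost every $z_{I^c}$, all solutions $z_I$ of $\nabla_Ip=0$ are nondegenerate. By (T5) there are at most $(2D)^{|I|}$ of them.

For $w\in G$, let $z$ minimize $p$ on $w+[-\delta,\delta]^d$. Then $\|P(z)\|\le2\varepsilon$, so $z+[-\nu,\nu]^d\subseteq A$. Let $I=\{j:\partial_jp(z)=0\}$. Optimality gives
$$w_j=z_j+\delta\,\mathrm{sign}\,\partial_jp(z)\qquad(j\notin I).$$
Thus $z$ determines $w_{I^c}$, and it confines $w_I$ to a cube of volume $(2\delta)^{|I|}$.

Let $G_I$ and $Z_I$ be the sets of centers and minimizers that give this $I$. Partition $Z_I$ according to the signs above. On each part, $w_{I^c}$ is a fixed translate of $z_{I^c}$. In the ball of radius $4\sqrt d$, the Gaussian density $\varphi$ changes by a factor at most $e^{4\delta d}$ over an $\ell_\infty$ distance $\delta$. Summing over the parts,
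$$\gamma(G_I)\le e^{4\delta d}(2\delta)^{|I|}\int\sum_{z_I:\,z\in Z_I}\varphi(z)\,dz_{I^c}.$$

For $z\in Z_I$, the value $\varphi(z)$ is at most the marginal density of $z_{I^c}$. It is also at most $e^{4\delta d}\nu^{-|I|}$ times the integral of $\varphi$ over the slice of $A$ through $z_{I^c}$. Hence
$$\gamma(G_I)\le e^{8\delta d}(4\delta D)^{|I|}\min\{1,\nu^{-|I|}\gamma(A)\}.$$
Considering $|I|>q$ and $|I|\le q$ separately, the minimum is at most $e^{|I|}(e^{-q}+\nu^{-q}\gamma(A))$. Finally, $\sum_I(4e\delta D)^{|I|}=(1+4e\delta D)^d$. $\square$

### 5.2 A single neuron

Let the $h_i$ be spread. We record five consequences of (S1).

**(a)** For $t_i\ge0$, we have $\|\sum t_ih_ih_i^T\|\le2(\max t_i+\sum t_i/k)$. To see this, sort the $t_i$ into blocks of size $k$, and bound each later block by the mean of the preceding one.

**(b)** For $p\ge5$, we have $\sum_{j\ne i}|\Gamma_{ij}|^p\le1/100$, and so $\Gamma^{\circ p}\preceq2I$. Indeed, the squares of the $k-1$ largest off-diagonal entries of a row sum to at most $1/16$. The other entries are thus at most $k^{-1/2}$, and $Nk^{-5/2}\to0$.

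**(c)** If $|S|<k$ and $i\notin S$, the squared distance from $h_i$ to $\mathrm{span}\{h_j:j\in S\}$ is at least $3/4$.

**(d)** If $2\|u\|^2<k$, at most $2\|u\|^2$ indices have $|\langle h_i,u\rangle|\ge1$.

**(e)** If $\|u\|\le1$, then $\sum_i\langle h_i,u\rangle^4\le C(1+N/k^2)\lesssim1$.

Items (d) and (e) hold because any $k$ of the numbers $\langle h_i,u\rangle^2$ sum to at most $\frac54\|u\|^2$.

Put $b=\lfloor k/\lambda^2\rfloor$. Call a pair $(S,v)$ *admissible* if $|S|<k$ and $v$ is a unit vector that vanishes on $S$ and has $\|v\|_\infty^2\le1/b$. Fix such a pair, and let $Q$ project onto the orthogonal complement of $\{h_j:j\in S\}$. Define
$$F(w)=\sum_iv_i\sigma'(\langle h_i,w\rangle)Qh_i,\qquad F'(w)=\sum_iv_i\sigma''(\langle h_i,w\rangle)Qh_ih_i^T.$$
By (a),
$$\Big\|\sum_iv_i^2h_ih_i^T\Big\|\lesssim1/d.\tag{2}$$
The numerical parameters in the next two lemmas do not depend on the pair.

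**Lemma 5.2.** *There are $\tau\gtrsim1$, $s\gtrsim d^{-1/2}$, an integer $r$ with $d\lesssim r\le k$, and a closed set $G_0$ with $\gamma(G_0)\gtrsim1$, with the following properties. On $G_0$ we have $\max_i|\langle h_i,w\rangle|\le\lambda-1$. At every $w'$ within distance $\tau\sqrt d$ of $G_0$ we have $s_{2r}(F'(w'))\ge2s$.*

**Proof:** By (A2), $\sigma''$ and $\sigma'''$ are bounded, and $\sigma''$ is not a polynomial. So there is a normalized Hermite polynomial $\zeta$ of some degree $p\ge5$, with its sign chosen suitably, such that $\beta=\mathbb E[\sigma''(g)\zeta(g)]>0$ for $g\sim\mathcal N(0,1)$. We test $F'$ against $Z=QZ_0$, where
$$Z_0(w)=\sum_iv_i\zeta(\langle h_i,w\rangle)h_ih_i^T.$$

*Moments of the test matrix.* By (b) and (c),
$$\mathbb E\langle F'(w),Z(w)\rangle=\beta\sum_{i,j}v_iv_j\Gamma_{ij}^{p+1}\langle Qh_i,Qh_j\rangle\ge\beta/2 .$$
Put $t_i=h_i^TZ(w)h_i$. For every $w'$,
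$$\langle F'(w'),Z(w)\rangle=\sum_iv_i\sigma''(\langle h_i,w'\rangle)\,t_i.\tag{3}$$
The variables $\zeta(\langle h_j,w\rangle)$ have covariance $\Gamma^{\circ p}\preceq2I$. By (e) and Cauchy–Schwarz,
$$\mathbb E\|t\|^2\le2\sum_jv_j^2\sum_i\langle h_i,Qh_j\rangle^2\langle h_i,h_j\rangle^2\lesssim1.$$
Next put $c_i=v_i\zeta'(\langle h_i,w\rangle)$ and $\bar h=\sum c_ih_i$. By (S2),
$$\sum_a(\partial_aZ_0)^2=\sum_{i,j}c_ic_j\Gamma_{ij}^2h_ih_j^T\preceq\kappa\Big(\sum_ic_i^2h_ih_i^T+\frac{\bar h\bar h^T}{d}\Big).$$
We have $\mathbb E\|\bar h\|^2=p\,v^T\Gamma^{\circ p}v\le2p$ and $\mathbb E\max_i\zeta'(\langle h_i,w\rangle)^2\lesssim1$. So (2) and (T2) give $\mathbb E\|Z\|\lesssim d^{-1/2}$.

*The set $G_0$.* By (3), $\langle F'(w),Z(w)\rangle$ has second moment $\lesssim1$. By the Paley–Zygmund argument, it is at least $\beta/4$ with probability $\gtrsim1$. Markov's inequality and a Gaussian tail bound now give a closed set $G_0$ with $\gamma(G_0)\gtrsim1$ on which
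$$\langle F'(w),Z(w)\rangle\ge\beta/4,\quad\|t\|\lesssim1,\quad\|Z\|\lesssim d^{-1/2},\quad\max_i|\langle h_i,w\rangle|\le\lambda-1.$$
Let $w\in G_0$ and $\|w'-w\|\le\tau\sqrt d$, and put $H=F'(w')$. By (2) and (3), $|\langle H-F'(w),Z(w)\rangle|\lesssim\tau$. Choose $\tau\gtrsim1$ so small that this difference is at most $\beta/8$. Then
$$\|H\|_*\ge\frac{\beta}{8\|Z\|}\gtrsim\sqrt d.\tag{4}$$

*Singular values.* Let $\Sigma=\frac1N\sum h_ih_i^T$. Subtracting the mean of the coefficients $v_i\sigma''(\langle h_i,w'\rangle)$ and using (S2), we can write
$$H=\alpha Q\Sigma+H_0,\qquad\alpha\in\mathbb R,\quad\|H_0\|_F\lesssim1.$$
By (a) and (c), $\|\Sigma\|\lesssim1/d$ and $\mathrm{tr}(Q\Sigma)\ge1/2$. Hence $s_{2j}(Q\Sigma)\ge1/(4d)$ for $j\le d/\lambda^C$. For such $j$, Weyl's inequality gives $|\alpha|/d\lesssim s_j(H)+j^{-1/2}$. Bounding the first $j$ singular values and the others separately,
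$$\|H\|_*\le j|\alpha|\|\Sigma\|+\sqrt j\,\|H_0\|_F+d\,s_j(H)\lesssim\sqrt j+d\,s_j(H).$$
Take $j=2r$ with $r=\lfloor d/\lambda^{C'}\rfloor$ and $C'$ large. Comparison with (4) gives $s_{2r}(H)\gtrsim d^{-1/2}$. $\square$

**Lemma 5.3.** *There are $\varepsilon,\rho\gtrsim1$ such that*
$$\gamma\big\{w:\ \|F(w+u)\|\le\varepsilon\text{ for some }\|u\|\le\rho\sqrt d\big\}\le e^{-\rho d/10}.$$

**Proof:** Let $D=\lfloor\lambda^3\rfloor$. The function $\sigma''$ is bounded and holomorphic in the Bernstein ellipse of $[-\lambda,\lambda]$ with parameter $1+c/\lambda$. On this interval it is therefore within $C\lambda e^{-cD/\lambda}$ of a polynomial of degree less than $D$ [21, Theorem 8.2]. Integrating, we obtain a polynomial $\pi$ of degree at most $D$ with
$$|\pi-\sigma'|\le N^{-2},\qquad|\pi'-\sigma''|\le N^{-2}\qquad\text{on }[-\lambda,\lambda].$$
By Chebyshev's growth bound, $|\pi'(t)|\le C(2|t|)^D$ outside this interval.

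Take $\tau,s,r,G_0$ from Lemma 5.2. Choose $\varepsilon\gtrsim1$ so that the bound in Claim 5.1(i), with $6\varepsilon$ in place of $\varepsilon$, is at most $e^{-r}$. Then set
$$q=r/\lambda^6,\qquad\nu=e^{-\lambda^5},\qquad\delta=\min\{\tau/4,\ q/(d\lambda^4)\},\qquad\rho=\delta^2.$$
Let $G_1$ consist of the points of norm at most $2\sqrt d$ within distance $\delta\sqrt d$ of $G_0$. By (T1), $\gamma(G_1^c)\le e^{-\rho d/8}$.

*Reduction to a few polynomials.* Suppose that $w\in G_1$, $\|u\|\le\rho\sqrt d$ and $\|F(w+u)\|\le\varepsilon$. Round the entries of $u$ toward zero to get $\tilde u\in\delta\mathbb Z^d$. The integer vector $\tilde u/\delta$ has squared norm at most $\rho d$, so there are at most $(2d+1)^{\rho d}$ choices for it.

Let $T=\{i:|\langle h_i,w+u\rangle|>\lambda\}$. By (d), $|T|\le8\rho d$. For $i\in T$, round $\sigma'(\langle h_i,w+u\rangle)$ to a multiple $\beta_i$ of $1/N$. Define
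$$P(z)=\sum_{i\notin T}v_i\pi(\langle h_i,z+\tilde u\rangle)Qh_i+\sum_{i\in T}v_i\beta_iQh_i .$$
At most $N^{C\rho d}=e^{o(q)}$ polynomials arise in this way. At the point $z=w+u-\tilde u\in w+[-\delta,\delta]^d$, we have $\|P(z)\|\le2\varepsilon$.

*One polynomial.* Fix such a $P$, and let $z\in G_1+[-2\delta,2\delta]^d$. The point $z+\tilde u$ is within $4\delta\sqrt d$ of $G_0$. By (d), at most $32\rho d$ indices have $|\langle h_i,z+\tilde u\rangle|>\lambda$. Thus $P'(z)-F'(z+\tilde u)$ is the sum of a matrix of rank at most $40\rho d\le r$ and a matrix of norm at most $N^{-3/2}\le s$. Lemma 5.2 gives $s_r(P'(z))\ge s$.

On the ball of radius $4\sqrt d$ we also have $\|P'\|\le e^{\lambda^4}$, so Claim 5.1(ii) applies with $2\varepsilon$ in place of $\varepsilon$. Its set $A$ has measure at most $e^{-r}$, by part (i). The points $w\in G_1$ whose box meets $\{\|P\|\le2\varepsilon\}$ therefore have measure at most
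$$e^{C\delta Dd}\big(e^{-q}+e^{r/\lambda}e^{-r}\big)\le e^{-q+o(q)}.$$
Summing over $P$ and adding $\gamma(G_1^c)$ gives at most $e^{-q/2}+e^{-\rho d/8}\le e^{-\rho d/10}$. $\square$

### 5.3 All neurons and all residuals

**Proof of Theorem 4.3:** Put $R=\rho\sqrt{md}/4$. By (A2), $c\le\|g_i\|\le C$ for every $W$.

For each $S$, take a $1/N$-net of the set of $v$ with $(S,v)$ admissible. This gives at most $(6N)^N$ pairs. For one pair, the probability that at least $m/8$ columns of $W^0$ lie in the set of Lemma 5.3 is at most $2^me^{-\rho dm/80}$. As $md\ge N\lambda^C$, with probability at least $1-e^{-N}$ this happens for no pair of the net.

Let $\|W-W^0\|_F\le R$. At most $m/16$ columns have moved by more than $\rho\sqrt d$. So, for each pair of the net, at least $m/4$ columns $w_j$ satisfy both $|a_j|\ge1/2$ and $\|F(w_j)\|>\varepsilon$. Column $j$ of $QM(W,v)$ is $a_jF(w_j)/\sqrt m$, and hence $\|QM(W,v)\|_F\ge\varepsilon/4$. Passing from the net to any admissible pair costs at most $C/\sqrt N\le\varepsilon/8$.

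Now let $v$ be arbitrary, put $\mu=\|M(W,v)\|_F$, and let $|S|<k$. The matrix $QM(W,v)$ depends only on $v_{S^c}$. Either $v_{S^c}$ is a multiple of an admissible vector, or $\|v_{S^c}\|\le\sqrt b\,\|v_{S^c}\|_\infty$. In both cases,
$$\|v_{S^c}\|\le8\mu/\varepsilon+\sqrt b\,\|v_{S^c}\|_\infty.\tag{5}$$

Let $S_j$ index the $4bj$ entries of $v$ of largest modulus, and let $E_j=\|v_{S_j^c}\|$. Then $\sqrt b\,\|v_{S_j^c}\|_\infty\le E_{j-1}/2$. For $J=\lceil\log_2N\rceil$ we have $4bJ<k$, so iterating (5) gives
$$E_J\le16\mu/\varepsilon+\|v\|/N.\tag{6}$$

Take $S=S_J$. By (S1), $\|M(W,v_S)\|_F\ge c\|v_S\|$. By (a), $\|M(W,v_{S^c})\|_F\lesssim\sqrt{N/d}\,E_J$. The triangle inequality and (6) give $\|v\|\lesssim\sqrt{N/d}\,(\mu+\|v\|/N)$, and so $\|v\|\lesssim\sqrt{N/d}\,\mu$. Finally,
$$\|v\|_1\le\sqrt k\,\|v\|+\sqrt N\,E_J\lesssim\sqrt N\mu.\qquad\square$$

### 5.4 Convergence and connectivity

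**Proof of Theorem 4.1:** We use $h_i=f_{L-2}(x_i)$ and $a=W_L$, so that $d=m$. Call $\theta^0=(W^0,U^0)$ *good* if:

- inequality (1) holds around $W^0$;
- all outputs on the data are at most $\lambda$ in modulus;
- $\|W_l\|\le C\sqrt m$ for $l\ge2$;
- all denominators of $\mathrm{LN}$ on the data are at least $c\sqrt m$.

By Proposition 4.4, Theorem 4.3 and Gaussian tail bounds, a standard Gaussian point is good w.o.p.

*Estimates near a good point.* Within a constant distance of its input and weights at $\theta^0$, each normalized layer is smooth. Its derivative in the input is bounded by $C$, and its other first and second derivatives by $N^C$. Since $C^L=N^{O(1)}$, there is a constant $A$ such that the outputs have first and second derivatives bounded by $N^{A-3}$ on
$$\mathcal V(\theta^0)=\{\|W-W^0\|_F\le R,\ \|U-U^0\|\le N^{-A}\}.$$
Moving $U$ within this set changes $M(W,v)$ by at most $N^{-3}\|v\|_1$. Hence (1) holds on all of $\mathcal V(\theta^0)$.

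We have $\nabla_W\Phi=M(W,v)$, where $v_i$ is the derivative of $\Psi$ at sample $i$. For the exponential loss, $\|v\|_1=\Phi$. For the square loss, $\|v\|=\sqrt{2\Phi}$. For the cosh loss, subadditivity gives
$$\|v\|_1=\sum_i\sqrt{\Phi_i(\Phi_i+2)}\ge\sqrt{\Phi(\Phi+2)}.$$
With $\Lambda$ a suitable power of $\lambda$, define a concave increasing function $\chi\ge0$ and a level $\Phi_*$ as follows.

| Loss | $\chi(t)$ | Domain | $\Phi_*$ |
|---|---|---|---|
| exponential | $\Lambda\sqrt N\log(2N^Kt)$ | $t\ge N^{-K}/2$ | $N^3$ |
| cosh | $\Lambda\sqrt N\,\mathrm{arccosh}(1+t)$ | $t\ge0$ | $N^3$ |
| square | $\Lambda\sqrt{Nt/d}$ | $t\ge0$ | $N\lambda^3$ |

By (1), at the points of $\mathcal V(\theta^0)$ where $\Phi$ is positive and lies in the domain of $\chi$,
$$\chi'(\Phi)\|\nabla_W\Phi\|\ge1,\qquad\|\nabla_W\Phi\|^2\ge N^{-K-2}\Phi.\tag{7}$$
The assumptions on the width give
$$\chi(2\Phi_*)\le R/\lambda.\tag{8}$$
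Also $\Phi(\theta^0)\le\Phi_*/\lambda$, and $\Phi(\theta^0)\ge1$ for the exponential loss. Finally, there is $B=N^{O(1)}$ such that, on $\mathcal V(\theta^0)\cap\{\Phi\le2\Phi_*\}$,
$$\|\nabla\Phi\|\le B,\qquad\|\nabla^2\Phi\|\le B,\qquad\|\nabla\Phi_i\|\le N^{A}|v_i|\le B\|\nabla_W\Phi\|.\tag{9}$$
The last inequality again uses (1).

*Part (i).* Start SGD at a good point. Let $T$ be the first time at which it stops or violates one of the conditions
$$\|W-W^0\|_F\le R/4,\qquad\|U-U^0\|\le N^{-A}/2,\qquad\Phi\le\Phi_*.\tag{10}$$
Before time $T$, a step has length at most $\eta B^2$ and changes $\Phi$ by at most $\eta B^3$. For $C$ large, the whole step therefore stays where (7) and (9) apply. Write $G_t=\|\nabla_W\Phi(\theta_t)\|$. For $t<T$, Taylor's formula gives
$$\mathbb E_t\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac\eta NG_t^2+\eta^2B^3G_t^2\le\Phi(\theta_t)-\frac\eta{2N}G_t^2.\tag{11}$$
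By concavity and (7), $\chi(\Phi)$ decreases in expectation by at least $\eta G_t/(2N)$. At zero loss the iterates no longer move. Summing both inequalities,
$$\mathbb E\sum_{t<T}\frac\eta NG_t^2\le2\Phi_*,\qquad\mathbb E\sum_{t<T}\frac\eta NG_t\le\frac{2R}\lambda.\tag{12}$$

We now check the three conditions in (10), up to time $T$.

- The displacement of $W$ is a drift plus a martingale. By (12), the drift has expected total length at most $2R/\lambda$. By (9) and (12), the martingale has second moment at most $2\eta NB^2\Phi_*\le1$.
- The expected distance travelled by $U$ is at most $2\omega NBR\le N^{-A-1}$.
- By (11), the loss is a nonnegative supermartingale, and it starts below $\Phi_*/\lambda$.

By Markov's inequality and the maximal inequalities for martingales, (10) is ever violated with probability $O(1/\lambda)$.

By (7) and (11), the process $\Phi(\theta_t)\exp(\eta t/N^{K+4})$ stopped at $T$ is also a supermartingale. It stays below $N^4$ with probability at least $1-1/N$, which is the stated rate. By (9) and (12), the trajectory up to time $T$ almost surely has finite length, so it converges. For the exponential loss, $\Phi\le N^{-K}<1$ forces $y_if_L(x_i)>0$ for every $i$. This proves (i).

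*Part (ii).* Let $\theta_0,\theta_0'$ be the two initializations, and consider the arc
$$\theta_0\cos s+\theta_0'\sin s,\qquad s\in[0,\pi/2].$$
Each of its points is standard Gaussian, and w.o.p. its speed is $N^{O(1)}$. Take a union bound over a polynomially fine grid. W.o.p., every point of the arc is within $N^{-A}$ of a good point, and hence has loss at most $2\Phi_*$.

Form a path from $\theta$ to $\theta'$ by following the first trajectory backward, then the arc, then the second trajectory. Consecutive iterates are joined by segments. The trajectories have finite length, so this is a continuous path even if $\theta$ or $\theta'$ is a limit. Each of its points has $\Phi\le2\Phi_*$, and lies in $\mathcal V(\theta^0)$ with $\|W-W^0\|_F\le R/2$ for some good $\theta^0$.

Let $\alpha=\max(\Phi(\theta),\Phi(\theta'))$, which lies in the domain of $\chi$. Move every point of the path by the flow
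$$\dot W=-(\Phi-\alpha)_+\nabla_W\Phi,\qquad\dot U=0.$$
The vector field is locally Lipschitz, and it fixes all points with $\Phi\le\alpha$, including both endpoints. At any other point, (7) gives
$$\|\dot W\|\le-\frac d{dt}\chi(\Phi),\qquad\frac d{dt}(\Phi-\alpha)\le-N^{-K-2}(\Phi-\alpha)^2.$$
By the first inequality and (8), each point travels at most $R/\lambda$. It never leaves its set $\mathcal V(\theta^0)$, so the inequalities hold for all time. By the second, $(\Phi-\alpha)_+\to0$ uniformly along the path.

The distance that a moving point has left to travel is at most $\chi(\Phi)-\chi(\alpha)$, which also tends to zero uniformly. The deformed paths therefore converge uniformly to a continuous path from $\theta$ to $\theta'$ in $\{\Phi\le\alpha\}$. $\square$

## 6 Concluding Remarks

At the smallest width that allows interpolation, up to logarithms, SGD fits every separated dataset, and its solutions lie in one valley. The result has clear limits. The fitting is done by the last hidden layer, while the other layers barely move. The activation must be analytic with slope bounded below, which excludes ReLU. The exponents of the logarithms and of the running time are large, so the statement is asymptotic. We make no claim about solutions that SGD does not reach.

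The main remaining question concerns the loss: *do convergence and connectivity hold for worst-case data at width $\tilde O(\sqrt N)$ for the square and cross-entropy losses?* Our proof would extend if one could show that no single sample develops a very large error along the trajectories used in Section 5.4. It is also natural to ask whether constant depth suffices, and whether all layers can be trained at comparable rates.

## Appendix A: Missing Proofs

### A.1 Proof of Proposition 4.4

Let $\phi$ be $\sigma$ shifted and rescaled to have mean zero and variance one under $\mathcal N(0,1)$. Replacing $\sigma$ by $\phi$ does not change a normalized layer. For standard Gaussians $z_1,z_2$ with correlation $t$, the Hermite expansion gives
$$\mathbb E[\phi(z_1)\phi(z_2)]=\mathcal K(t)=\sum_{p\ge1}c_pt^p,\qquad c_p\ge0,\quad\sum_pc_p=1.$$
By (A2), $c_1>0$ and infinitely many $c_p$ are positive.

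Condition on the features of one layer, with Gram matrix $\Gamma$. The neurons of the next layer give i.i.d. centered vectors $\xi_1,\dots,\xi_m\in\mathbb R^N$. Their covariance is $\mathcal K(\Gamma)$, with $\mathcal K$ applied entrywise. Let $\tilde G=\frac1m\sum\xi_a\xi_a^T$, and let $G\preceq\tilde G$ be the centered sample covariance. The next Gram matrix is
$$\Gamma^+=E^{1/2}GE^{1/2},\qquad E=\mathrm{diag}(1/G_{ii}).$$
By (T4), w.o.p. $G_{ii}=1+O(\lambda/\sqrt m)$, which gives the claim on the denominators.

We use three consecutive groups of $O(\lambda)$ layers. Each estimate below holds w.o.p. and uniformly in $\Gamma$, and hence at all layers simultaneously.

**Step 1: pairs.** Let $t=\Gamma_{ij}$. The variables $Y_\pm=\phi(z_1)\pm\phi(z_2)$ are uncorrelated, with variances $2(1\pm\mathcal K(t))\ge2c_1(1\pm t)$. Each has sub-Gaussian norm at most $C$ times its standard deviation:

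- for $Y_-$, because $|Y_-|\le C|z_1-z_2|$;
- for $Y_+$ with $\phi$ odd, because $|Y_+|\le C|z_1+z_2|$;
- for $Y_+$ with $\phi$ not odd, because its variance is at least $2\sum_{p\text{ even}}c_p>0$.

Applying (T4) to the standardized pair, we get $G_{\{i,j\}}\succeq(1-o(1))\mathcal K(\Gamma)_{\{i,j\}}$. Compare smallest eigenvalues and use $|\mathcal K(t)|\le c_1|t|+(1-c_1)t^2$. This gives
$$1-|\Gamma^+_{ij}|\ge(1-o(1))(1-|t|)\big(1+(1-c_1)|t|\big).$$
The gap $1-|t|$ starts at $N^{-K}$ or more, and grows by a constant factor while $|t|\ge1/20$. After $O(\lambda)$ layers, all off-diagonal entries are at most $1/10$ in modulus, and they remain so.

**Step 2: sparse sets.** Let $k_0=\lceil m/\lambda^2\rceil$ and $\Delta=\max_{|S|\le k_0}\|\Gamma_S-I\|\le N$. For a unit vector $v$ supported on such a set $S$, the variable $\langle v,\xi_a\rangle$ is a $C\sqrt{1+\Delta}$-Lipschitz function of the weights of neuron $a$. By (T1), (T4) with $u=2k_0\lambda$, and a union bound, all the matrices $G_S$ and $\tilde G_S$ are within $o(1)(1+\Delta)$ of $\mathcal K(\Gamma_S)$.

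Entrywise multiplication by a correlation matrix does not increase the operator norm. Hence $\|\Gamma_S^{\circ p}-I\|\le\Delta$ for every $p\ge1$. For $p\ge3$, Step 1 and a row-sum bound also give
$$\|\Gamma_S^{\circ p}-I\|\le\tfrac1{10}\max_i(\Gamma_S^2)_{ii}\le\tfrac1{10}(1+\Delta).$$
With $\beta=\sum_{p\ge3}c_p>0$, we obtain
$$\Delta^+\le(1-\beta)\Delta+(\beta/10+o(1))(1+\Delta).$$
This recursion contracts to $1/9+o(1)$. After $O(\lambda)$ further layers, $\Delta\le1/4$ from then on. As $k\le k_0$, this proves (S1).

**Step 3: the entrywise square.** Put $\Theta=I+\mathbf 1\mathbf 1^T/m$, and let $t\le N$ be the least number with $\Gamma^{\circ2}\preceq t\Theta$. By Step 2 and a partition into blocks of size $k_0$,
$$\|\Gamma\|,\ \|\mathcal K(\Gamma)\|,\ \|\tilde G\|\le CN/k_0\le Cm\lambda^{-8}.\tag{13}$$
For $p\ge3$, the Schur product theorem gives
$$\Gamma^{\circ p}\preceq t\big(I+\Gamma^{\circ(p-2)}/m\big)\preceq(1+o(1))\,tI.$$
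For $p\ge5$, fact (b) of Section 5.2 gives $\Gamma^{\circ p}\preceq2I$. The power series $\mathcal K^2$ starts at degree two, has nonnegative coefficients that sum to one, and puts some mass $\beta'>0$ on the degrees $p\ge5$. Therefore
$$\mathcal K(\Gamma)^{\circ2}\preceq t_1\Theta,\qquad t_1=(1-\beta'+o(1))\,t+2.$$

With $D_a=\mathrm{diag}(\xi_a)$, expand
$$\tilde G^{\circ2}=2\sum_jX_j+\frac1{m^2}\sum_a\xi_a^{\circ2}(\xi_a^{\circ2})^T,\qquad X_j=\frac1{m^2}D_j\Big(\sum_{a<j}\xi_a\xi_a^T\Big)D_j.$$
W.o.p., $\|\xi_a\|_\infty\le\lambda$ for all $a$. Together with (13), this bounds by $\lambda^{-4}$ the norm of every summand to which we apply (T3) below. Formally, we replace a summand by zero when it exceeds this bound. This only decreases conditional means, and w.o.p. it changes nothing.

The conditional means of the $X_j$ sum to
$$V=\frac1{m^2}\sum_a(m-a)D_a\mathcal K(\Gamma)D_a.$$
This is a sum of independent matrices, with $\mathbb EV\preceq\frac12\mathcal K(\Gamma)^{\circ2}$. Conjugate by $\Theta^{-1/2}$, and apply (T3) first to $V$ and then to $\sum X_j$. We get $2\sum X_j\preceq(1+o(1))t_1\Theta$.

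The remaining term is at most
$$\frac2m\mathbf 1\mathbf 1^T+\frac2{m^2}\sum_a(\xi_a^{\circ2}-\mathbf 1)(\xi_a^{\circ2}-\mathbf 1)^T.$$
By the Hermite expansion of $\phi^2-1$, the mean of the second part has norm at most $C\|\Gamma\|/m=o(1)$. By (T3), the whole expression is at most $C\Theta$.

It remains to normalize. Write $E\mathbf 1=\mathbf 1+e$, so that $\|e\|^2/m\le CN\lambda^2/m^2\le C\lambda^{-8}$. Since
$$(\mathbf 1+e)(\mathbf 1+e)^T\preceq(1+1/\lambda)\mathbf 1\mathbf 1^T+(1+\lambda)ee^T,$$
we have $E\Theta E\preceq(1+o(1))\Theta$. Also $(\Gamma^+)^{\circ2}=EG^{\circ2}E\preceq E\tilde G^{\circ2}E$. Altogether,
$$t^+\le(1-\beta'+o(1))\,t+C.$$
After $O(\lambda)$ further layers, $t\le C$ from then on. This proves (S2). $\square$

### A.2 Proofs of Corollaries 4.2 and 4.5

For Corollary 4.2, Fubini's theorem gives an outcome of the second run for which the conclusions of Theorem 4.1 hold with conditional probability at least $1-C/\log N$. Take the path component of its limit in $\{\Phi=0\}$.

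For Corollary 4.5, note that Section 5.4 uses the lower layers only to obtain spread features. When $L=2$, take $h_i=x_i$. The stated conditions on $m$ and $d$ give the hypothesis of Theorem 4.3 and inequality (8), and the rest of the proof is unchanged. $\square$
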